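# Global and Smoothed Complexity of the Alternating Direction Method of Multipliers for Exact Moment–SOS Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) can stall for long periods on semidefinite programs with many optimal solutions, such as moment and sums-of-squares (Moment–SOS) relaxations. Existing linear rates for these relaxations do not bound the time at which the linear phase begins. We bound the entire run, for problems whose constraints explicitly confine the variables to the unit ball.

Suppose the relaxation certifies growth with constant $\mu$ at a regular minimizer. Then ADMM, with any fixed penalty and any initialization, halves its distance to the optimal set every $K$ iterations. Here $K$ is explicit and, at fixed order, polynomial in $1/\mu$, the certificate size and the remaining parameters.

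We also prove an isolation lemma for certificates, which gives smoothed polynomial complexity on the Boolean cube, the sphere, the box and the ball. Fix the order, take any normalized objective, and add Gaussian noise of size $\rho$ to certain terms of degree at most two. With probability at least $1-\delta$, either the relaxation is not exact or ADMM reaches accuracy $\varepsilon$ from the zero start in $\mathrm{poly}(n,1/\rho,1/\delta)\log(2/\varepsilon)$ iterations.

Conversely, small certified growth forces slow regions. For exact relaxations of fixed order at least three on the cube or the sphere, the worst-case halving time lies between $\mu_\star^{-1/2}$ and $\mu_\star^{-2}$, up to factors polynomial in $n$, where $\mu_\star$ is the best certified constant.

## 1 Introduction

Let $\mathbb S$ be a space of block-diagonal symmetric $N\times N$ matrices, and let $\mathcal L\subseteq\mathbb S$ be a subspace. We write a primal–dual pair of semidefinite programs (SDPs) as

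$$
\min\{\langle C,X\rangle : X\in\widetilde X+\mathcal L,\ X\succeq0\},\qquad
\min\{\langle \widetilde X,S\rangle : S\in C+\mathcal L^\perp,\ S\succeq0\}. \tag{1}
$$

A feasible pair with $\langle X,S\rangle=0$ is a Karush–Kuhn–Tucker (KKT) pair. When one exists, the KKT pairs form the product $\mathcal X_\star\times\mathcal S_\star$ of the two optimal sets.

**ADMM for SDP.** Let $\mathcal P$ and $\mathcal P^\perp$ be the orthogonal projections onto $\mathcal L^\perp$ and $\mathcal L$, and let $\Pi_+$ be the projection onto the positive semidefinite (PSD) cone. In one-step form [7, 20], ADMM with penalty $\sigma>0$ is

$$
Z^{(k+1)}=Z^{(k)}-\mathcal P(X^{(k)}-\widetilde X)+\sigma\mathcal P^\perp(S^{(k)}-C),\quad
X^{(k)}=\Pi_+(Z^{(k)}),\quad \sigma S^{(k)}=\Pi_+(-Z^{(k)}). \tag{2}
$$

Its fixed points form $\mathcal Z_\star=\mathcal X_\star-\sigma\mathcal S_\star$. The *worst-case halving time* $K_\star(R)$ is the least positive integer $K$ such that

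$$
\operatorname{dist}(Z^{(K)},\mathcal Z_\star)\le\tfrac12\operatorname{dist}(Z^{(0)},\mathcal Z_\star)\quad\text{whenever }\|Z^{(0)}\|\le R .
$$

It is $\infty$ if there is no such integer.

**Moment–SOS relaxations.** Consider the feasible polynomial optimization problem

$$
f_\star=\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n: h_i(x)=0\ \text{for all } i,\ \ g_j(x)\ge0\ \text{for } j=1,\dots,m\}. \tag{3}
$$

**Assumption 1** (standing). The constraints are nonconstant, and $1-\|x\|^2$ is the sum of some of the $g_j$ and $h_i$, each of degree at most two.

Fix an order $r$ such that all the data have degree at most $2r$. Put $g_0=1$, $d_j=\lceil\deg g_j/2\rceil$ and $r_j=r-d_j$. Let $v_j(x)$ list the monomials of degree at most $r_j$. Let $\mathcal I$ be the span of the products $h_iq$ of degree at most $2r$, and write $\equiv$ for equality modulo $\mathcal I$. For a block matrix $S$ and a linear functional $y$ on $\mathbb R[x]_{2r}$, define

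$$
\pi(S)=\sum_{j=0}^m g_j\,v_j^{\mathsf T}S_jv_j,\qquad M(y)=\big(y(g_jv_jv_j^{\mathsf T})\big)_{j=0}^m .
$$

These two maps are adjoint. The order-$r$ relaxation [10, 15] is (1) with

$$
\widetilde X+\mathcal L=\{M(y): y(1)=1,\ y(\mathcal I)=0\},\qquad \pi(C)=f .
$$

A *representation* of a polynomial $q$ is a matrix $S\succeq0$ with $\pi(S)\equiv q$. The polynomials that have one form the cone $\mathcal Q_r$.

We call the relaxation *exact* if $f-f_\star\in\mathcal Q_r$. In that case $\mathcal S_\star$ is the set of representations of $f-f_\star$, called *certificates*. Moreover, evaluation at any minimizer $a$ gives a primal solution $M(\mathrm{ev}_a)$.

**The question.** Kang and Yang [7] showed that ADMM slows down near a KKT point along directions that leave $\mathcal Z_\star$ but do not change the residual to first order. Their motivating problems are Moment–SOS relaxations, whose certificates are usually not unique. Kang [5] later proved eventual linear convergence for exact Boolean relaxations with a unique rank-one optimum and a strictly complementary certificate. He left open the entrance time into the linear phase. We ask how many iterations ADMM needs on an exact relaxation, counted from the first one, and which feature of (3) determines that number.

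### 1.1 Contributions

For $a\in\mathcal F$, let $J(a)=\{j\ge1: g_j(a)=0\}$ and

$$
\psi_a=\|x-a\|^2+\sum_{j\in J(a)}g_j .
$$

**Definition 1** (Certified growth). Let $\mu>0$. A *$(\mu,B)$-growth certificate at $a\in\mathcal F$* is a representation of $f-f(a)-\mu\psi_a$ with norm at most $B$. For an exact relaxation with minimizer $a$, the *certified growth constant* is

$$
\mu_\star=\sup\{\mu\ge0: f-f_\star-\mu\psi_a\in\mathcal Q_r\}.
$$

A growth certificate implies that the relaxation is exact and that $a$ is the only minimizer. In particular, $\mu_\star=0$ when there are several minimizers.

**A global rate.** Given a growth certificate at a regular point, Theorem 2 bounds the halving time explicitly. The bound holds from iteration zero, for every penalty and initialization. It allows equality and inequality constraints, and the limit of the iterates need not be strictly complementary.

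**Smoothed polynomial complexity.** Under a uniform constraint qualification, Theorem 3 shows that a small random perturbation of the objective makes exactness without growth unlikely. On four standard domains and at fixed order, ADMM therefore solves the exact instances in polynomially many iterations with high probability (Corollary 1). On the cube and the sphere, only the linear terms need to be perturbed.

**A converse.** Under a degree condition, Theorem 4 constructs slow regions of length proportional to $\mu_\star^{-1/2}$. On the cube and the sphere, at fixed order $r\ge3$, the worst-case halving time is thus polynomially equivalent to $1/\mu_\star$ (Corollary 2).

**Sign symmetry.** Even problems on a sphere, such as Max-Cut, have $\mu_\star=0$. Theorem 5 shows that the zero start still has a polynomial bound at fixed order $r\ge2$, provided growth away from the pair $\pm a$ is certified and $a$ is regular.

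### 1.2 Limitations

We count iterations in exact arithmetic and treat the dense hierarchy. We do not say when a relaxation is exact, and we prove nothing about inexact ones. The smoothed bounds concern the perturbed problem. For general constraints, the upper bounds involve the size of a certificate, which can be very large [14, 16]. The lower bound uses specially chosen initial points. We have not optimized the polynomial factors.

### 1.3 Notation

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. A polynomial is identified with its vector of monomial coefficients and carries the Euclidean norm. Functionals carry the dual norm. We put

$$
G=\sum_{j=0}^m\|g_j\|+\sum_i\|h_i\| .
$$

Assumption 1 gives $G\ge\sqrt{n+1}$. The letter $c$ denotes a number between $1$ and $2^{O(r)}$, with an absolute implied constant. Its value may change from one occurrence to the next.

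Running (2) with penalty $\sigma$ is the same as running it with penalty $1$ on the objective $\sigma f$. All proofs therefore take $\sigma=1$.

### 1.4 Outline

After reviewing related work in §2, we prove a halving estimate for a class of SDPs in §3 and apply it to Moment–SOS relaxations in §4. The smoothed analysis is in §5, the lower bound in §6, and the symmetric case in §7. In §8 we specialize to four domains. Open problems and conclusions follow in §9 and §10.

## 2 Related Work

**Linear convergence of splitting methods.** Local linear rates for SDP are known under calmness [3] and under strict complementarity at the limit [2, 4, 6]. Slow regions are studied in [7, 8]. Ding and Yang [9] obtain global linear convergence with a modified, log-determinant method. We keep ADMM unchanged.

The closest work is Kang's [5]. It proves a local error bound around the whole optimal set of Boolean relaxations in quotient form, and shows that its hypotheses hold generically at uniquely rank-one exact orders. Its constants come from compactness. From [5] we take the use of one strictly complementary pair as a fixed anchor, and the use of the complementarity gap to control products of PSD matrices. Restoring feasibility by mixing with an interior point is due to Robinson [17]. The comparison of distance with step length in §6 is also used in [4].

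**Exactness and certificate size.** Nie [13] proved finite convergence of the hierarchy under classical optimality conditions, and hence generically. O'Donnell [14] showed that certificates can require huge coefficients. Raghavendra and Weitz [16] bound certificates by integrating against a measure on the feasible set, and we use their method in §8.

**Smoothed analysis.** The framework is due to Spielman and Teng [18]. Lemma 3 is a version, for SOS certificates in continuous variables, of the isolation lemma [12] and of the winner-gap estimates in [1]. Its proof adapts Ta-Shma's injection argument [19].

## 3 A Global Halving Estimate

This section concerns a general pair (1), with $\sigma=1$. We sum one energy identity at two fixed points: the nearest one and a strictly complementary one.

**Lemma 1** (Energy identity). Let $Z=X-S$ and $\hat Z=\hat X-\hat S$ be any two points, decomposed as in (2). Let $\Delta,\hat\Delta$ be their ADMM steps. Then

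$$
\|(Z+\Delta)-(\hat Z+\hat\Delta)\|^2=\|Z-\hat Z\|^2-\|\Delta-\hat\Delta\|^2-2\langle X,\hat S\rangle-2\langle\hat X,S\rangle. \tag{4}
$$

*Proof.* Put $U=X-\hat X$ and $V=S-\hat S$. Then $\Delta-\hat\Delta=-\mathcal PU+\mathcal P^\perp V$, and the difference of the new points is $\mathcal P^\perp U-\mathcal PV$. Their squared norms add up to

$$
\|U\|^2+\|V\|^2=\|U-V\|^2+2\langle U,V\rangle .
$$

Complementarity gives $\langle U,V\rangle=-\langle X,\hat S\rangle-\langle\hat X,S\rangle$. ∎

In particular, neither the step length nor the distance to any fixed point increases along a trajectory.

Fix a KKT pair $(X_\star,S_{\rm sc})$ and put $Z_{\rm sc}=X_\star-S_{\rm sc}$. Let $\Omega$ be the orthogonal projector onto $\ker X_\star$, and define

$$
\mathcal D=\{V\in\mathbb S:V=\Omega V\Omega\},\qquad \mathcal W=\{W\in\mathcal L:\Omega W\Omega=0\}.
$$

Every dual solution lies in $\mathcal D$.

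**Assumption 2.** There are constants $\lambda,\tau,\nu>0$ and $\Gamma\ge1$ such that:

1. $X_\star\succeq\lambda(I-\Omega)$ and $S_{\rm sc}\succeq\tau\Omega$;
2. $\operatorname{dist}(U,\mathcal W)\le\Gamma\|\Omega U\Omega\|$ for all $U\in\mathcal L$;
3. $\|S^{1/2}W\|^2\ge\nu\|W\|^2$ for all $W\in\mathcal W$ and $S\in\mathcal S_\star$.

**Theorem 1** (Global halving). Let Assumption 2 hold, and let

$$
R\ge\max\{\|Z^{(0)}-Z_{\rm sc}\|,\ \|Z_{\rm sc}\|,\ \lambda,\ \tau,\ \nu\},\qquad
K=\Big\lceil1200\,\Gamma^2\Big(\frac R\nu+\frac{R^3}{\lambda\tau^2}\Big)\Big\rceil .
$$

Then $\mathcal X_\star=\{X_\star\}$, and for every $k\ge0$,

$$
\operatorname{dist}(Z^{(k+K)},\mathcal Z_\star)\le\tfrac12\operatorname{dist}(Z^{(k)},\mathcal Z_\star). \tag{5}
$$

The limit satisfies $\|Z^{(k)}-Z^{(\infty)}\|\le2R\,2^{-\lfloor k/K\rfloor}$.

*Proof.* Any primal solution $X$ has $\langle X,S_{\rm sc}\rangle=0$, so $X\Omega=0$. Thus $W=X-X_\star$ lies in $\mathcal W$ and $S_{\rm sc}^{1/2}W=0$. Condition 3 gives $W=0$.

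All iterates stay within $R$ of $Z_{\rm sc}$, so it suffices to prove (5) for $k=0$. Let $\hat Z=X_\star-\hat S$ be the fixed point nearest to $Z^{(0)}$. Put $\ell=\|Z^{(0)}-\hat Z\|$, which we may assume is positive, and $\kappa=R/\tau\ge1$. Since projections are nonexpansive, $\|\hat Z-Z_{\rm sc}\|\le R$. Hence $\hat S$, $X^{(k)}$ and $S^{(k)}$ all have norm at most $2R$.

(i) *A good iterate.* Write $\Delta^{(k)}=Z^{(k+1)}-Z^{(k)}$. Summing (4) at $\hat Z$ gives

$$
\sum_{k<K}\big(\|\Delta^{(k)}\|^2+2\langle X^{(k)},\hat S\rangle+2\langle X_\star,S^{(k)}\rangle\big)\le\ell^2 .
$$

Summing it at $Z_{\rm sc}$, and using $\|Z^{(0)}-Z^{(K)}\|\le2\ell$, gives

$$
2\tau\sum_{k<K}\operatorname{tr}(\Omega X^{(k)}\Omega)\le\|Z^{(0)}-Z_{\rm sc}\|^2-\|Z^{(K)}-Z_{\rm sc}\|^2\le4R\ell .
$$

For some $k<K$, both summands are at most $2/K$ times their respective bounds. Drop this index and put $\eta=\ell\sqrt{2/K}$. Since $K\ge8\kappa^2$, we have $4\kappa\ell/K\le\eta$. Therefore

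$$
\|\mathcal P(X-X_\star)\|,\ \|\mathcal P^\perp(S-\hat S)\|,\ \|\Omega X\Omega\|\le\eta,\qquad
\langle X,\hat S\rangle,\ \langle X_\star,S\rangle\le\eta^2/2 .
$$

(ii) *Primal part.* Let $U=X-X_\star$. Applying condition 2 to $\mathcal P^\perp U$ gives $W\in\mathcal W$ with $\|U-W\|\le\eta+2\Gamma\eta\le3\Gamma\eta$. Also,

$$
\|\hat S^{1/2}U\|^2=\operatorname{tr}(\hat SX^2)\le2R\langle X,\hat S\rangle\le R\eta^2 .
$$

By condition 3, $\sqrt\nu\,\|W\|\le\sqrt R\,\eta+3\sqrt{2R}\,\Gamma\eta\le6\Gamma\sqrt R\,\eta$. Hence $\|U\|\le9\Gamma\sqrt{R/\nu}\,\eta$.

(iii) *Dual part.* Let $S'=\Omega S\Omega\succeq0$. Then

$$
\|S-S'\|^2\le2\|S(I-\Omega)\|^2\le4R\langle X_\star,S\rangle/\lambda\le2R\eta^2/\lambda .
$$

It follows that $\|\mathcal P^\perp(S'-\hat S)\|\le3\sqrt{R/\lambda}\,\eta$.

The map $\mathcal P^\perp:\mathcal D\to\mathcal L$ is the adjoint of the map $U\mapsto\Omega U\Omega$ in condition 2. Its nonzero singular values are therefore at least $1/\Gamma$. So there is $S''\in\hat S+(\mathcal D\cap\mathcal L^\perp)$ with

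$$
\|S''-S'\|\le e:=3\Gamma\sqrt{R/\lambda}\,\eta .
$$

In particular $S''\succeq-e\Omega$. The matrix $(\tau S''+eS_{\rm sc})/(\tau+e)$ is then PSD, and so it is a dual solution. Its distance from $S'$ is at most $e+(e/\tau)\|S_{\rm sc}-S'\|\le(1+\kappa)e$. Thus

$$
\operatorname{dist}(S,\mathcal S_\star)\le8\kappa\Gamma\sqrt{R/\lambda}\,\eta .
$$

(iv) *Conclusion.* By (ii), (iii) and the Cauchy–Schwarz inequality,

$$
\operatorname{dist}(Z^{(k)},\mathcal Z_\star)^2\le145\,\Gamma^2\Big(\frac R\nu+\frac{\kappa^2R}{\lambda}\Big)\frac{2\ell^2}K\le\frac{\ell^2}4 .
$$

This proves (5). All iterates after $Z^{(k)}$ stay within $\operatorname{dist}(Z^{(k)},\mathcal Z_\star)$ of the fixed point nearest to $Z^{(k)}$, which gives the last claim. ∎

## 4 Convergence under Certified Growth

We now bound the four constants of Assumption 2 for a Moment–SOS relaxation. For $a\in\mathcal F$, let $A$ be the matrix whose rows are the gradients at $a$ of all the $h_i$ and of the $g_j$ with $j\in J(a)$.

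**Definition 2** (Regular point). Let $\gamma,s\in(0,1]$. The point $a\in\mathcal F$ is *$(\gamma,s)$-regular* if:

- every $w\in\ker A$ is the velocity at $a$ of a $C^1$ curve on which all active constraints vanish;
- the nonzero singular values of $A$ are at least $\gamma$;
- $g_j(a)\ge s$ for every $j\notin J(a)$.

The first condition holds when the active gradients are linearly independent. It also allows redundant equations of locally constant rank.

**Theorem 2** (Global rate). Suppose there is a $(\mu,B)$-growth certificate at a $(\gamma,s)$-regular point $a$. For any $\sigma>0$ and any $Z^{(0)}$, put

$$
R=\|Z^{(0)}\|+G+\sigma(B+\mu\sqrt N).
$$

Then (5) holds for all $k\ge0$, with an integer

$$
K\le c\,\frac{G^6R^3}{\gamma^2s\,\sigma^2\mu^2}.
$$

Moreover, $\|Z^{(k)}-Z^{(\infty)}\|\le cR\,2^{-\lfloor k/K\rfloor}$ and $X^{(\infty)}=M(\mathrm{ev}_a)$.

Throughout the proof, $z=x-a$, $J=J(a)$ and $X_\star=M(\mathrm{ev}_a)$. The blocks of $X_\star$ are $g_j(a)v_j(a)v_j(a)^{\mathsf T}$. Hence $\Omega_j=I$ for $j\in J$. For $j\notin J$, the block $\Omega_j$ projects onto the polynomials that vanish at $a$.

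### 4.1 Norm Estimates

We use two elementary facts on polynomials of degree at most $2r$.

**Products.** A monomial has at most $4^r$ divisors. By Cauchy–Schwarz, the multiplication map $p\otimes q\mapsto pq$ therefore has norm at most $2^r$. Consequently,

$$
\|M(y)\|\le cG\|y\| .
$$

Also, the product of two sums of squares with Gram matrices $T,T'$ has a Gram matrix of spectral norm at most $4^r\|T\|_2\|T'\|_2$.

**Translations.** Since $\sum_i\|\partial_ip\|^2\le(2r)^2\|p\|^2$, differentiation along $a$ has norm at most $2r\|a\|$. Translation by $a$ is its exponential, so it has norm at most $c$ when $\|a\|\le2$. Thus the change of basis between the $x^\alpha$ and the $z^\alpha$ has condition number at most $c$. Moreover, the value, gradient and Hessian of $p$ are bounded by $c\|p\|$ on the ball of radius $2$.

Let $\mathcal B_l(b)$ be the set of polynomials $q_0+q_1(1-\|x\|^2)$, where $q_0$ and $q_1$ are sums of squares of degrees at most $2l$ and $2l-2$ with Gram matrices of spectral norm at most $b$. By Assumption 1, each element of $\mathcal B_r(b)$ has a representation of spectral norm at most $b$.

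**Lemma 2** (Domination). Let $\|a\|\le1$, $1\le l\le r$, and $u_l=\sum_{1\le|\alpha|\le l}z^{2\alpha}$. Then:

1. $c\|z\|^2-u_l$ and $c-u_l$ belong to $\mathcal B_l(c)$;
2. $c\|g\|-g\in\mathcal B_l(c\|g\|)$ for every $g\in\mathbb R[x]_{2l}$.

*Proof.* Let $e_l=\sum_{|\alpha|=l}z^{2\alpha}$. We have

$$
4e_{l-1}-e_l=(4-\|z\|^2)e_{l-1}+(\|z\|^2e_{l-1}-e_l).
$$

The last bracket is a combination of the $z^{2\alpha}$ with coefficients in $[0,l]$. Furthermore,

$$
4-\|z\|^2=2(1-\|x\|^2)+2(1-\|a\|^2)+\|x+a\|^2 .
$$

Hence $4e_{l-1}-e_l\in\mathcal B_l(c)$. Telescoping down to $e_1=\|z\|^2$, or to $e_0=1$, proves part 1.

For part 2, write $g=\sum_{|\alpha|,|\beta|\le l}T_{\alpha\beta}z^\alpha z^\beta$ with $T$ symmetric and $\|T\|\le c\|g\|$. Then $\|T\|_2(1+u_l)-g$ is a sum of squares with a Gram matrix of spectral norm at most $c\|g\|$. Now apply part 1. ∎

### 4.2 A Strictly Complementary Certificate

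**Proposition 1.** For every $a\in\mathcal F$, the polynomial $\psi_a$ has a representation $T$ with $T\succeq\Omega/(cG)$ and $\|T\|_2\le c$.

*Proof.* Put $u_0=0$. Let $T^0_j$ be the natural Gram matrix of $u_{r_j}$ for $j\notin J$, and of $1+u_{r_j}$ for $j\in J$. The polynomials being squared form a basis of the range of $\Omega_j$. By §4.1, $\Omega/c\preceq T^0\preceq c\Omega$. Also,

$$
\pi(T^0)=\sum_{j\in J}g_j+\sum_{j=0}^mg_ju_{r_j}.
$$

Multiply part 2 of Lemma 2 for $g_j$ by $u_{r_j}$, and then use part 1. This gives

$$
c\|g_j\|\,\|z\|^2-g_ju_{r_j}\in\mathcal B_r(c\|g_j\|).
$$

Summing over $j$ shows that $c_1G\psi_a-\pi(T^0)$ has a representation $T^1$ with $\|T^1\|_2\le cG$, for some $c_1$ with $1\le c_1\le2^{O(r)}$. Take $T=(T^0+T^1)/(c_1G)$. ∎

### 4.3 Transversality and Curvature

For $w\in\mathbb R^n$, let $\partial_w$ be the functional $p\mapsto\nabla p(a)^{\mathsf T}w$.

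**Proposition 2.** Under the hypotheses of Theorem 2,

$$
\mathcal W=\{M(\partial_w):Aw=0\}.
$$

Conditions 2 and 3 of Assumption 2 hold with $\Gamma=cG^2/\gamma$ and $\nu=s\mu/(cG^2)$.

*Proof.* (i) Suppose $Aw=0$. Then $\partial_w$ vanishes on $1$, on $\mathcal I$, on multiples of the active $g_j$, and on multiples of a product of two polynomials vanishing at $a$. So $M(\partial_w)\in\mathcal W$.

(ii) Let $U=M(y)\in\mathcal L$, and put $\epsilon=\|\Omega U\Omega\|$ and $w=y(z)$. The matrix $(y(z^\alpha z^\beta))_{1\le|\alpha|,|\beta|\le r}$ has norm at most $c\epsilon$. It contains every $y(z^\alpha)$ with $2\le|\alpha|\le2r$. Since $y(1)=0$, it follows that

$$
\|y-\partial_w\|\le c\epsilon .
$$

Now $y(h_i)=0$. For $j\in J$, the number $y(g_j)$ is an entry of $\Omega U\Omega$. Therefore $\|Aw\|\le cG\epsilon$.

The projection $w'$ of $w$ onto $\ker A$ satisfies $\|w-w'\|\le cG\epsilon/\gamma$. Hence

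$$
\|U-M(\partial_{w'})\|\le cG^2\epsilon/\gamma .
$$

This proves condition 2. The case $\epsilon=0$ gives the description of $\mathcal W$.

(iii) Let $Aw=0$, $W=M(\partial_w)$ and $S\in\mathcal S_\star$. Let $x(t)$ be a curve as in Definition 2. It is feasible for small $t$. For $j\notin J$ we have $S_jv_j(a)=0$. With $\dot v_j=\partial_wv_j$, the identity $\pi(S)\equiv f-f_\star$ gives

$$
\sum_{j\notin J}g_j(a)\,\dot v_j^{\mathsf T}S_j\dot v_j=\lim_{t\to0}\frac{f(x(t))-f_\star}{t^2}\ge\mu\|w\|^2 . \tag{6}
$$

For the same indices, $S_j^{1/2}W_j=g_j(a)S_j^{1/2}\dot v_j\,v_j(a)^{\mathsf T}$, and $\|v_j(a)\|\ge1$. Thus $\|S^{1/2}W\|^2\ge s\mu\|w\|^2$. Finally, $\|W\|\le cG\|w\|$. ∎

*Proof of Theorem 2.* Add $\mu T$ from Proposition 1 to the growth certificate. The result is a certificate $S_{\rm sc}$ with

$$
S_{\rm sc}\succeq\frac{\mu}{cG}\,\Omega,\qquad \|S_{\rm sc}\|\le B+c\mu\sqrt N .
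$$

Also $\|X_\star\|\le cG$, and we may take $\lambda=s$. Apply Theorem 1 with radius $cR$ and the constants of Proposition 2. Since $R\ge\max\{1,\mu\}$, the term $R^3/(\lambda\tau^2)$ dominates up to a factor $c$. ∎

### 4.4 Discussion: Singular Certificates

The iterates may converge to a certificate of low rank. This does no harm, because the right-hand side of (6) depends only on $f$ and $\mathcal F$. Every certificate, however singular, has the same curvature along $\mathcal W$.

With the zero start and $\sigma=G/(B+\mu\sqrt N)$, the bound becomes

$$
K\le c\,\frac{G^7}{\gamma^2s}\Big(\frac B\mu+\sqrt N\Big)^2 .
$$

## 5 Smoothed Complexity

We next show that the hypotheses of Theorem 2 hold, with polynomial constants, for most exact instances near any given one. Let $\|f\|\le1$, and perturb the objective to

$$
f_\theta=f+\xi^{\mathsf T}x+\xi_0\|x\|^2+\sum_{j=1}^m\zeta_jg_j,\qquad \theta=(\xi,\xi_0,\zeta)\sim\mathcal N(0,\rho^2I). \tag{7}
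$$

The constraints are not perturbed.

**Assumption 3** (Uniform constraint qualification). There is $\gamma\in(0,1]$ with the following property. At every $x\in\mathcal F$, the gradients of all the $h_i$, together with those of the $g_j$ with $j\ge1$ and $g_j(x)\le\gamma$, form a matrix of full row rank whose least singular value is at least $\gamma$.

Let $\mathcal E$ be the event that the relaxation of $f_\theta$ is exact. Let $\mathcal E^B$ be the event that it has a certificate of norm at most $B$. All parameter sets below are semialgebraic, and hence measurable.

**Theorem 3** (Smoothed bound). Let Assumption 3 hold, and let $\rho,\delta\in(0,1]$ and $B>0$. There is an event $\mathcal G\subseteq\mathcal E$ with

$$
\mathbb P(\mathcal E\setminus\mathcal G)\le\delta+\mathbb P(\mathcal E\setminus\mathcal E^B)
$$

on which Theorem 2 applies to $f_\theta$, with the given $B$ and $\gamma$ and with

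$$
\frac1\mu=\frac{12(\sqrt n+m)}{\rho\delta},\qquad
\frac1s\le c\,\frac{(m+1)G^2\sqrt{n+m+1}}{\gamma^3\rho\,\delta^{3/2}} .
$$

### 5.1 An Isolation Lemma for Certificates

**Lemma 3** (Certified isolation). Let $0<\mu\le\rho$, and let $\mathcal E^B_\mu$ be the event that $f_\theta$ has a $(\mu,B)$-growth certificate. Then

$$
\mathbb P(\mathcal E^B_\mu)\ge\mathbb P(\mathcal E^B)-6(\sqrt n+m)\mu/\rho .
$$

This does not require Assumption 3.

*Proof.* For $\theta\in\mathcal E^B$, let $a=a(\theta)$ be the lexicographically least minimizer of $f_\theta$. Define

$$
\Phi(\theta)=\theta+v(\theta),\qquad v(\theta)=\mu\,(-2a,\ 1,\ \mathbf 1_{J(a)}).
$$

(i) *$\Phi$ is an injection into $\mathcal E^B_\mu$.* We have

$$
f_{\Phi(\theta)}=f_\theta+\mu\psi_a-\mu\|a\|^2 .
$$

So a certificate for $f_\theta$ is a growth certificate for $f_{\Phi(\theta)}$ at $a$. The point $a$ is the only minimizer of $f_{\Phi(\theta)}$. Hence $\Phi(\theta)$ determines $a$, and therefore $\theta$.

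(ii) *$\Phi$ does not decrease volume.* Split the domain according to $J(a)$. The images of the pieces are disjoint by (i). On each piece, $\Phi$ translates $(\xi_0,\zeta)$ by a fixed vector.

Fix these coordinates. If $a,a'$ are the minimizers for $\xi,\xi'$, then adding the two optimality inequalities gives $\langle\xi-\xi',a-a'\rangle\le0$. Thus

$$
\|(\xi-2\mu a)-(\xi'-2\mu a')\|\ge\|\xi-\xi'\| .
$$

On each fiber, the inverse of $\Phi$ is therefore $1$-Lipschitz and cannot increase volume. By Fubini's theorem, $\operatorname{vol}\Phi(E)\ge\operatorname{vol}E$ for every semialgebraic $E\subseteq\mathcal E^B$.

(iii) *The density changes little.* Let $\varphi$ be the density of $\theta$. Applying (ii) to the superlevel sets of $\varphi\circ\Phi$, and using $e^{-t}\ge1-t$, gives

$$
\mathbb P(\mathcal E^B_\mu)\ge\int_{\mathcal E^B}\varphi(\theta+v)\,d\theta
\ge\int_{\mathcal E^B}\varphi(\theta)\Big(1-\frac{|\langle\theta,v\rangle|}{\rho^2}-\frac{\|v\|^2}{2\rho^2}\Big)d\theta .
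$$

Here $|\langle\theta,v\rangle|\le\mu(2\|\xi\|+|\xi_0|+\sum_j|\zeta_j|)$, and the right-hand side has mean at most $3\mu\rho(\sqrt n+m)$. Also $\|v\|^2\le\mu^2(m+5)\le6\mu\rho(\sqrt n+m)$. The claim follows. ∎

### 5.2 Nearly Active Constraints

Put $\Theta=2\sqrt{(n+m+1)/\delta}$. Markov's inequality gives $\mathbb P(\|\theta\|>\Theta)\le\delta/4$. When $\|\theta\|\le\Theta$, we have $\|f_\theta\|\le4G\Theta$.

**Lemma 4.** Under Assumption 3, there is $H=cG^2\Theta/\gamma^3$ such that, for every $j\ge1$ and $0<s\le1/H$,

$$
\mathbb P\big(\|\theta\|\le\Theta,\ \text{and some minimizer } a \text{ of } f_\theta \text{ has } 0<g_j(a)\le s\big)\le2Hs/\rho .
$$

*Proof.* (i) Let $a$ be such a minimizer, and put $u=g_j(a)$. We find $a'\in\mathcal F$ with

$$
g_j(a')=0,\qquad f_\theta(a')\le f_\theta(a)+Hu^2 . \tag{8}
$$

Let $F$ collect all the $h_i$ and those $g_l$ with $l\ge1$ and $g_l(a)\le\gamma$. By §4.1, the Jacobian $DF$ and all the $g_l$ are $cG$-Lipschitz on the ball of radius $2$. Within distance $\gamma/(2cG)$ of $a$, the least singular value of $DF$ is therefore at least $\gamma/2$, and the remaining $g_l$ stay positive.

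Let $\mathbf e$ be the coordinate vector of $g_j$ in $F$. The solution of

$$
\dot x=DF(x)^\dagger\mathbf e,\qquad x(0)=a,
$$

stays in this neighborhood for $|t|\le\gamma^2/(4cG)$. It satisfies $\|\dot x\|\le2/\gamma$ and $\|\ddot x\|\le cG/\gamma^3$. We choose the constant in $H$ large enough that this interval contains $[-1/H,1/H]$.

Along the curve, $g_j=u+t$ and the other components of $F$ are constant. The curve is thus feasible for $|t|\le u$, so $f_\theta(x(t))$ has derivative zero at $t=0$. Its second derivative is at most $c\|f_\theta\|G/\gamma^3$. Hence $a'=x(-u)$ satisfies (8).

(ii) Increase $\zeta_j$ by $b>0$, and let $a''$ be a minimizer of the new objective. Comparing it with $a'$ gives

$$
f_\theta(a)+b\,g_j(a'')\le f_\theta(a'')+b\,g_j(a'')\le f_\theta(a')\le f_\theta(a)+Hu^2 .
$$

Therefore $b\,g_j(a'')\le Hu^2$.

Now fix all coordinates except $\zeta_j$. Consider the values of $\zeta_j$ for which $\|\theta\|\le\Theta$ and some minimizer has $g_j\in(2^{-i-1}s,2^{-i}s]$. By the last inequality, they form a set of diameter at most $2^{1-i}Hs$. Summing over $i\ge0$ gives total length at most $4Hs$. The density of $\zeta_j$ is at most $1/(2\rho)$. ∎

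*Proof of Theorem 3.* Put $s=\rho\delta/(8(m+1)H)$. By Lemma 4 and the choice of $\Theta$, with probability at least $1-\delta/2$, every inactive constraint exceeds $s$ at every minimizer. Let $\mathcal G$ be the intersection of this event with $\mathcal E^B_\mu$.

By Lemma 3, $\mathbb P(\mathcal G)\ge\mathbb P(\mathcal E^B)-\delta$. Since $\mathcal G$ and $\mathcal E^B$ are both contained in $\mathcal E$, the stated inequality follows. On $\mathcal G$, Assumption 3 makes the minimizer $(\gamma,s)$-regular. ∎

## 6 Slow Regions under Small Growth

We now prove a converse to Theorem 2. The construction uses pairs of products that represent the same polynomial. Moving a certificate along their difference costs only a second-order residual, but leads away from the optimal set unless growth is certified.

Assume the relaxation is exact. Let $a$ be a minimizer, $\phi=f-f_\star$, $z=x-a$ and $d=\max\{1,d_1,\dots,d_m\}$.

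**Theorem 4** (Lower bound). Let $r\ge2d$. Suppose there are $\omega>0$ and a polynomial $p$, with $\|p\|=1$ and $\deg p\le r-d$, such that $\phi-\omega p^2$ has a representation of norm at most $B$. Then

$$
K_\star(\Lambda)\ge\frac1{\Lambda\sqrt{\mu_\star}},
$$

where $\Lambda$ is at most $c$ times a fixed polynomial in $N,G,B,\omega,1/\omega,\sigma,1/\sigma$. In particular, $K_\star(\Lambda)=\infty$ if $\mu_\star=0$.

**Remark 1.** Such a polynomial $p$ exists in two common cases.

- If some $h_i$ has degree at most $r-d$, take $p=h_i/\|h_i\|$ and $\omega=1$.
- If $f$ is nonconstant and the relaxation is already exact at an order $r_0\le r/3$, take $p=\phi/\|\phi\|$. Indeed, Lemma 2 gives $b>0$ with $b-\phi\in\mathcal Q_{r_0}$. The classical identity (see [11])
$$b(b\phi-\phi^2)=\phi(b-\phi)^2+\phi^2(b-\phi)$$
then shows that $\phi-\phi^2/b\in\mathcal Q_r$.

*Proof of Theorem 4.* In this proof, $\Lambda\ge1$ denotes any quantity bounded as in the statement. Let $X_\star$ and $\Omega$ be as in §4, and write $q\odot q'=qq'^{\mathsf T}+q'q^{\mathsf T}$. Evaluating $\phi-\omega p^2$ at $a$ gives $p(a)=0$.

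(i) *A base certificate.* Lemma 2 gives $\Lambda-1-\psi_a\in\mathcal B_d(\Lambda)$. We decompose

$$
\phi=(\phi-\omega p^2)+\frac\omega\Lambda p^2(\Lambda-1-\psi_a)+\frac\omega\Lambda p^2(1+\psi_a).
$$

This yields a certificate $\bar S$ with $\|\bar S\|\le\Lambda$ and

$$
\Lambda\bar S_0\succeq pp^{\mathsf T}+\sum_i(z_ip)(z_ip)^{\mathsf T},\qquad
\Lambda\bar S_j\succeq pp^{\mathsf T}\quad(j\in J(a)). \tag{9}
$$

(ii) *Stalled directions.* Consider the following matrices $V$, with all unlisted blocks equal to zero:

- for each $i\le n$, the matrix with $V_0=(z_ip)\odot z_i-p\odot z_i^2$;
- for each $j\in J(a)$, the matrix with $V_j=p\odot1$ and $V_0=-p\odot g_j$.

Each satisfies $\pi(V)=0$ and $V\in\mathcal D$. By (9) and completion of squares, there is $D\in\mathcal D$ with $\|D\|\le\Lambda$ such that

$$
S(t)=\bar S+tV+t^2D\succeq0\quad\text{for all }t .
$$

At $Z(t)=X_\star-S(t)$, the ADMM step is $t^2\mathcal P^\perp D$. Its norm is at most $\Lambda t^2$.

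(iii) *Nearby certificates imply growth.* Let $0<\epsilon\le1$ and $0<t\le\epsilon/\Lambda$, so that $t\|D\|\le\epsilon$. Suppose that, for each $V$, there is a certificate $S'$ within $\epsilon t$ of $S(t)$. Then

$$
S'=\bar S+t(V+E),\qquad E\in\mathcal D,\qquad\|E\|\le2\epsilon .
$$

For any vector $\xi$ in block $j$, it follows that

$$
\|V_j\xi\|\le\Lambda t^{-1}\big(\xi^{\mathsf T}(S'+\bar S)_j\xi\big)^{1/2}+2\epsilon\|\Omega_j\xi\| . \tag{10}
$$

Write $\xi(q)=q^{\mathsf T}\xi$. For a direction of the first kind,

$$
V_0\xi=\big(\xi(z_i)z_i-\xi(z_i^2)\big)p+\xi(z_ip)\,z_i-\xi(p)\,z_i^2 .
$$

By (9), the last two terms have norm at most $\Lambda(\xi^{\mathsf T}\bar S_0\xi)^{1/2}$. The first term has norm at least $|\xi(z_i)|/(r+1)$, because

$$
\|(\alpha x_i+\beta)p\|\ge\max\{|\alpha|,|\beta|\}\,\|p\|/(r+1).
$$

To see this, group the coefficients of $p$ by powers of $x_i$ and invert the bidiagonal system from the end with the larger coefficient.

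Combining these bounds with (10) gives

$$
z_iz_i^{\mathsf T}\preceq\Lambda t^{-2}(S'+\bar S)_0+\Lambda\epsilon^2\Omega_0 .
$$

For a direction of the second kind, $V_j\xi=\xi(1)p+\xi(p)1$. The same argument gives this matrix inequality in block $j$, with the polynomial $1$ in place of $z_i$.

Apply $\pi$ and sum over all directions. Since $\pi(S'+\bar S)\equiv2\phi$, we obtain

$$
\Lambda t^{-2}\phi+\Lambda\epsilon^2\pi(\Omega)-\psi_a\in\mathcal Q_r .
$$

Proposition 1 gives $cG\psi_a-\pi(\Omega)\in\mathcal Q_r$. The constants so far do not depend on $\epsilon$ or $t$. We can therefore fix $\epsilon=1/\Lambda$ small enough to absorb the middle term into $\psi_a/2$. This shows $\mu_\star\ge t^2/\Lambda_1$, for a bound $\Lambda_1$ of the stated type.

(iv) *Conclusion.* Take an admissible $t$ with $t^2>\Lambda_1\mu_\star$. By (iii), some direction satisfies

$$
\operatorname{dist}(Z(t),\mathcal Z_\star)\ge\operatorname{dist}(S(t),\mathcal S_\star)>\epsilon t .
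$$

All steps from $Z(t)$ have length at most $\Lambda t^2$. Halving the distance thus takes at least $\epsilon/(2\Lambda t)$ iterations.

If $\mu_\star=0$, let $t\downarrow0$. Otherwise take $t^2=2\Lambda_1\mu_\star$. If this value of $t$ is not admissible, then $\mu_\star\ge1/\Lambda$, and the claim follows from $K_\star\ge1$ after enlarging $\Lambda$. ∎

### 6.1 Discussion: The Cone of Stalled Directions

Put $\bar Z=X_\star-\bar S$. By step (ii), each $-V$ lies in the cone $\mathcal C(\bar Z)$ of [7], along which the first-order update vanishes. If $\mu_\star=0$, step (iv) shows that one of these directions is not tangent to $\mathcal Z_\star$. Under the hypotheses of Theorem 4, non-tangent stalled directions therefore occur whenever growth cannot be certified.

## 7 Sign-Symmetric Problems

An even problem on a sphere has minimizers $\pm a$, so Theorem 2 does not apply. We show that the zero start avoids the resulting slow regions.

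**Theorem 5** (Zero start). Fix $r\ge2$. Let $m=0$, let $f$ and all the $h_i$ be even, and let $a$ be $(\gamma,1)$-regular. Put $\chi=a^{\mathsf T}x$ and $z=x-\chi a$. Suppose that $f-f(a)-\mu\|z\|^2$ has a representation of norm at most $B$, with $\mu>0$. If $Z^{(0)}=0$, then

$$
\|Z^{(k)}-Z^{(\infty)}\|\le\Lambda\,2^{-k/\Lambda},
$$

where $\Lambda$ is polynomial in $n,G,B,\mu,1/\mu,1/\gamma,\sigma,1/\sigma$.

*Proof.* Let $\Lambda$ denote any such polynomial bound. By Assumption 1, $\|x\|^2\equiv1$ and $\|a\|=1$.

Conjugation by $\operatorname{diag}((-1)^{|\alpha|})$ commutes with the ADMM map. The iterates therefore have one even block and one odd block. They coincide with the iterates of the SDP restricted to such matrices, whose moment functionals vanish on odd polynomials. We verify Assumption 2 for this restricted SDP.

Let $X_\star$ consist of the two diagonal blocks of $M(\mathrm{ev}_a)$. Then we may take $\lambda=1$, and $\Omega$ projects onto the polynomials that vanish at $\pm a$.

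Expand a polynomial $q(\chi a+z)$ in powers of $z$, and divide the coefficients by

$$
1-\chi^2=\|z\|^2+(1-\|x\|^2).
$$

This gives two decompositions, in which all coefficient polynomials have norm at most $\Lambda\|q\|$.

- If $\deg q\le r$ and $q(\pm a)=0$, then $q=\sum_iz_iq_i+(1-\|x\|^2)q_0$, with $\deg q_i\le r-1$ and $\deg q_0\le r-2$.
- If $q$ is even and $\deg q\le2r$, then $q\equiv q(a)+\chi\,\nabla q(a)^{\mathsf T}z+\sum_{i,l}z_iz_lq_{il}$, with $\deg q_{il}\le2r-2$.

*Condition 1.* By the first decomposition, the natural Gram matrix $T^0$ of

$$
\|z\|^2\sum_{|\alpha|\le r-1}x^{2\alpha}+(1-\|x\|^2)^2\sum_{|\alpha|\le r-2}x^{2\alpha}
$$

satisfies $T^0\succeq\Omega/\Lambda$. The second term lies in $\mathcal I$. By Lemma 2, applied at the origin, $c\|z\|^2-\pi(T^0)$ has a representation of norm at most $\Lambda$. Add $\mu/c$ times the sum of these two matrices to the given representation, and keep the two diagonal blocks. The result is a certificate $S_{\rm sc}\succeq\Omega/\Lambda$ with $\|S_{\rm sc}\|\le\Lambda$.

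*Condition 2.* Let $U=M(y)$ lie in the restricted subspace $\mathcal L$. Put $\epsilon=\|\Omega U\Omega\|$ and $w=y(\chi z)$. Each $z_iz_lq_{il}$ is a combination of products of two polynomials in the range of $\Omega$. The second decomposition therefore gives

$$
|y(q)-\partial_wq|\le\Lambda\epsilon\|q\|\quad\text{for even }q .
$$

Taking $q=h_i$ gives $\|Aw\|\le\Lambda\epsilon$. As in Proposition 2, $U$ is then within $\Lambda\epsilon$ of the block-diagonal part of $M(\partial_{w'})$ for some $w'\in\ker A$. These block-diagonal parts make up $\mathcal W$.

*Condition 3.* Every $w\in\ker A$ is orthogonal to $a$, so $z=tw+o(t)$ along the curve of Definition 2. Hence (6) still holds. The even and odd parts of $v_0(a)$ both have norm at least $1$, so $\|S^{1/2}W\|^2\ge\mu\|w\|^2\ge\|W\|^2/\Lambda$.

Theorem 1 now applies. ∎

## 8 Examples

We specialize to four domains, each scaled to satisfy Assumption 1.

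| Domain | Constraints |
|---|---|
| Boolean cube | $h_i=1/n-x_i^2$ for $i\le n$ |
| Sphere | $h_1=1-\lVert x\rVert^2$ |
| Box | $g_j=1/n-x_j^2$ for $j\le n$ |
| Ball | $g_1=1-\lVert x\rVert^2$ |

In each case $G=O(n)$, and Assumption 3 holds with $\gamma=1/(2n)$. In this section $r$ is fixed and $\sigma=1$.

**Lemma 5** (Certificate size). On each of these domains there is a probability measure $\mathfrak m$ on $\mathcal F$ such that every $q\in\mathcal Q_r$ has a representation with

$$
\|S\|\le\mathrm{poly}(n)\int q\,d\mathfrak m .
$$

*Proof.* Write $q$, modulo $\mathcal I$, as a sum of terms $g_jp^2$. Since $\|S\|\le\operatorname{tr}S$, it suffices to arrange that $\|p\|^2\le\mathrm{poly}(n)\int g_jp^2\,d\mathfrak m$ for each term.

On the cube, take the uniform measure and replace $p$ by its multilinear reduction. Then $\int p^2\,d\mathfrak m\ge n^{-r}\|p\|^2$.

On the sphere, take the uniform measure and replace $p$ by an equivalent sum of forms of degrees $r$ and $r-1$. These two forms are orthogonal by parity. The Gaussian second moment of a form is at least its squared coefficient norm, as its top Hermite component shows. Hence $\int p^2\,d\mathfrak m\ge(n+2r)^{-r}\|p\|^2$.

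On the box and the ball, take the uniform measure on $[-1/(2\sqrt n),1/(2\sqrt n)]^n$, where every $g_j\ge3/(4n)$. Expand $p$ in orthonormal products of Legendre polynomials. There are $\mathrm{poly}(n)$ of these, each with coefficient norm $\mathrm{poly}(n)$. ∎

**Corollary 1** (Smoothed polynomial complexity). On any of the four domains, let $\deg f\le2r$, $\|f\|\le1$ and $\rho,\delta\in(0,1]$. Perturb $f$ as in (7). With probability at least $1-\delta$, one of the following holds:

- the order-$r$ relaxation of $f_\theta$ is not exact;
- for every $\varepsilon\in(0,1)$, ADMM from $Z^{(0)}=0$ reaches $\|Z^{(k)}-Z^{(\infty)}\|\le\varepsilon$ within $\mathrm{poly}(n,1/\rho,1/\delta)\log(2/\varepsilon)$ iterations.

On the cube and the sphere, the linear perturbation $\xi^{\mathsf T}x$ alone suffices.

*Proof.* By Lemma 5, an exact instance with $\|\theta\|\le\Theta$ has a certificate of norm at most $B=\mathrm{poly}(n)\,\Theta$. Thus $\mathbb P(\mathcal E\setminus\mathcal E^B)\le\delta/4$. Apply Theorems 2 and 3, and replace $\delta$ by $\delta/2$.

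On the cube and the sphere, $m=0$ and $\|x\|^2\equiv1$. So $\xi_0$ affects neither exactness nor the iteration (2). ∎

**Corollary 2** (Two-sided bound). On the cube or the sphere, let $r\ge3$ and $\|f\|\le1$, and suppose the relaxation is exact. There are $R,\Lambda\le\mathrm{poly}(n)$ such that

$$
\frac1{\Lambda\sqrt{\mu_\star}}\le K_\star(R)\le\frac{\Lambda}{\mu_\star^2}.
$$

*Proof.* For the lower bound, use Theorem 4 with $p=h_1/\|h_1\|$, and bound $B$ by Lemma 5.

For the upper bound, assume $\mu_\star>0$. Since $\int\psi_a\,d\mathfrak m=2$, we have $\mu_\star\le c$. Use Theorem 2 with $\mu=\mu_\star/2$, and again bound $B$ by Lemma 5. ∎

**Remark 2** (The quotient encoding). The entrance-time question of [5] concerns a smaller encoding on $\{\pm1\}^n$. Matrices are indexed by the $N$ subsets of size at most $r$, and entries depend only on symmetric differences. Theorem 1 covers this encoding too.

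After sign changes, assume $a=\mathbf 1$. Then $X_\star=\mathbf 1\mathbf 1^{\mathsf T}$ and $\lambda=N$. Each $U\in\mathcal L$ can be written as

$$
U=\Omega U\Omega+N^{-1/2}(\mathb 1w^{\mathsf T}+w\mathbf 1^{\mathsf T}).
$$

Since $U$ has zero diagonal, $\|w\|\le\frac12\sqrt N\,\|\Omega U\Omega\|$. Hence $\mathcal W=\{0\}$, as observed in [5], and we may take $\Gamma=1+\sqrt N$.

For a subset $E\not\ni i$ of size less than $r$, we have $(1-x_i)^2\equiv(x^E-x^{E\cup\{i\}})^2$. Averaging over $E$ represents $\|x-a\|^2$ by at least $1/N$ times the Laplacian of a connected graph on $N$ vertices. This graph has diameter at most $2r$, so its spectral gap is at least $1/(2rN)$. A growth certificate thus gives $\tau=\mu/(2rN^2)$. The trace of every certificate is the mean of $f-f_\star$ over the cube.

Theorem 1 now gives a global halving time that is polynomial in $N$, $1/\mu$, this mean and $\|Z^{(0)}\|$. The cone $\mathcal Q_r$ is the same in both encodings up to a scaling of $x$, so Lemma 3 applies as well.

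## 9 Future Directions

**Sharp exponents.** Corollary 2 places the exponent of $1/\mu_\star$ between $1/2$ and $2$. We do not know the worst-case value, nor whether the zero start admits a smaller one.

**Sparse relaxations.** Theorem 1 allows any block structure. For the chain-like relaxations of trajectory optimization, it would be useful to know how its constants grow with the horizon.

**Larger symmetry groups.** Theorem 5 treats a single sign change. Continuous groups would cover rotation synchronization, whose minimizers form an orbit of positive dimension.

## 10 Conclusion

A growth certificate at a regular minimizer bounds the running time of unmodified ADMM from its first iteration. On the four domains of §8 and at fixed order, a small random perturbation makes exact instances without such a certificate unlikely, which yields smoothed polynomial complexity. On the cube and the sphere, at fixed order at least three, the certified growth constant also bounds the worst-case halving time from below. There, up to polynomial factors, an exact relaxation has long slow regions precisely when it certifies little growth.
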